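\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Rad}{\mathcal{R}_N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hVar}{\widehat{\operatorname{Var}}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The exact integrability threshold for unrestricted learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

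\begin{abstract}
We consider prediction with the squared loss relative to an arbitrary class $F$, when the data may be heavy-tailed. Let $f^*$ be the best function in $F$, and suppose that the tail of each difference $f-f^*$ carries at most a fraction $\theta$ of its second moment. Having this for some $\theta<1$ is the small-ball condition. We show that the optimal leading constant in an oracle inequality, over all procedures, is $\max\{1,2\theta/(1-\theta)\}$. Thus one can predict as well as $f^*$ when $\theta<1/3$, and in general no sample size allows that when $\theta>1/3$.

The sample size our procedure needs involves only the Rademacher averages of $F$ localized at $f^*$, as in the convex case. This improves Mendelson's theorem on unrestricted learning, which assumes uniform integrability for all differences of midpoints of $F$ and pays also for the complexity of a class of midpoints. The procedure returns the barycentre of a mixed equilibrium of a tournament.
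\end{abstract}

\section{Unrestricted learning and its sample complexity}

Let $(\Omega,\mu)$ be a probability space, let $X$ have law $\mu$ and let $Y$ be a square integrable target. A learner knows a class $F\subset L_2(\mu)$ and observes $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, whose distribution is unknown. The aim is to predict $Y$ as well as the best member of $F$ does. Write
$$
R(f)=\E(f(X)-Y)^2,\qquad f^*\in\operatorname*{argmin}_{f\in F}R(f),\qquad \xi=f^*(X)-Y,\qquad \sigma^2=R(f^*).
$$
A procedure turns the sample into a function $\hat f$. Its sample complexity is the sample size that guarantees $R(\hat f)\le R(f^*)+\eps$ with probability at least $1-\delta$. When $F$ is not convex, insisting that $\hat f\in F$ can force a sample complexity of order $1/\eps^2$, even for two functions. One therefore allows \emph{unrestricted} procedures, whose output may lie outside $F$.

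We call $T=(F,X,Y)$ a triplet. The $L_2$ norm is denoted by $\|\cdot\|$, and $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$; $a\sim b$ is the two-sided version. The empirical mean is $P_N$. For a class $G$ of functions of $(X,Y)$ and independent random signs $\epsilon_i$, set
$$
\Rad(G)=\E\sup_{g\in G}\Big|\frac1N\sum_{i=1}^N\epsilon_ig(X_i,Y_i)\Big|.
$$
As usual, we assume that a countable subset of $F$ approximates every member of $F$ pointwise and in $L_2$. A statement holds with probability $1-\delta$ if it holds on an event of that probability.

\subsection{The benchmark and the known estimates}

The following parameters are taken from Mendelson \cite{Men17}.

\begin{Definition}
Let $F_{f^*,r}=\{u=\lambda(f-f^*):\ f\in F,\ 0\le\lambda\le1,\ \|u\|\le r\}$, and set
$$
N_{\rm int}(T,r,c)=\min\{N:\Rad(F_{f^*,r})\le cr\},\qquad
N_{\rm ext}(T,r,c)=\min\{N:\Rad(\xi\cdot F_{f^*,r})\le cr^2\}.
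$$
Let $L_T$ be the least constant for which $\|\xi u\|\le L_T\sigma\|u\|$ for every $u\in F-f^*$.
\end{Definition}

Motivated by the median-of-means tournament for convex classes \cite{LM20}, Mendelson calls an unrestricted procedure optimal if, for (almost) every triplet, its sample complexity is
\begin{equation}\label{eq:benchmark}
N_{\rm int}(T,\sqrt\eps,c_1)+N_{\rm ext}(T,\sqrt\eps,c_1)+c_2\Big(\frac{\sigma^2}{\eps}+1\Big)\log\frac2\delta .
\end{equation}
His main result, which we quote from the arXiv version, is as follows.

\begin{Theorem}[\cite{Men17}]\label{thm:old}
Let $U=(F+F)/2$. Assume that for every $0<s<1$ there is $\kappa(s)$ such that
\begin{equation}\label{eq:UI}
\E w^2\IND_{\{|w|\ge\kappa(s)\|w\|\}}\le s\|w\|^2\qquad\text{for every }w\in U-U.
\end{equation}
There is a two-stage procedure whose sample complexity is at most
$$
2\sum_{T'\in\{T,\bar T_1\}}\Big(N_{\rm int}(T',\sqrt\eps,c_1)+N_{\rm ext}(T',\sqrt\eps,c_1)\Big)+c_2\Big(\frac{L_T^2\sigma^2}{\eps}+1\Big)\log\frac2\delta .
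$$
Here $\bar T_1=(\bar F_1,X,Y)$ for a random class $\bar F_1\subset U$ produced by the first stage, and $c_1,c_2$ depend on the function $\kappa$.
\end{Theorem}

Three things separate Theorem \ref{thm:old} from \eqref{eq:benchmark}. The first is the class $\bar F_1$, which is localized at its own minimizer. To obtain a deterministic estimate, \cite{Men17} takes the worst subset of $U$ that contains $f^*$, and the result can exceed \eqref{eq:benchmark} by an arbitrarily large factor (Section \ref{sec:midpoints}). The second is the assumption \eqref{eq:UI}. It is stronger than the small-ball condition
\begin{equation}\label{eq:SB}
\Pr(|w|\ge a\|w\|)\ge p
\end{equation}
on which the convex theory of \cite{Men15} rests, and \cite{Men17} does not decide whether the strengthening is needed by the problem or only by the proof. The third is the factor $L_T^2$.

To our knowledge, Theorem \ref{thm:old} is still the best estimate for arbitrary heavy-tailed triplets. The star algorithm \cite{Aud} has been analyzed through offset Rademacher averages \cite{LRS,KRV}, but those are computed on an enlargement of $F$, and the exponential tail bounds of \cite{KRV} are for bounded problems. Bartl and Mendelson \cite{BM}, and very recently Mendelson \cite{Men26}, replace the Rademacher averages by gaussian ones, which can be smaller. They require an oracle for $L_2$ distances and $L_4$--$L_2$ norm equivalence. They also require convexity or the condition $\|f-f^*\|^2\le B(R(f)-R(f^*))$, which excludes the targets that make unrestricted procedures necessary. We make none of these assumptions, and we do not recover the gaussian estimates.

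\subsection{An integrability obstruction}

Leaving $F$ has a cost. A combination of class members may behave badly on a part of $\Omega$ that the sample never visits.

\begin{Example}
Let $F=\{-w,w\}$ with $\|w\|=1$, and suppose that a set $\Omega_0$ of measure much smaller than $1/N$ satisfies $\E w^2\IND_{\Omega_0}=\theta$. For both targets $Y=\pm w\IND_{\Omega_0}$ one has $R(f^*)=1-\theta$, and typically all the labels in the sample are $0$. Every function has risk at least $\theta$ for one of the two targets. Hence learning is impossible if $\theta>1/2$.
\end{Example}

With more functions the obstruction appears earlier, and we locate it exactly.

\begin{framed}
Suppose that the tail of each $f-f^*$ carries at most a fraction $\theta$ of its second moment. If $\theta<1/3$, then \eqref{eq:benchmark} is attained with $L_T^2\sigma^2$ in place of $\sigma^2$, and that change is unavoidable. If $\theta>1/3$, the same sample size yields a risk of essentially $\frac{2\theta}{1-\theta}R(f^*)$, and no procedure guarantees a smaller factor with any sample size.
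\end{framed}

\section{The main results}

Given the accuracy $\eps>0$, set $r=\sqrt\eps$ and $\rho(u)=\max\{\|u\|,r\}$.

\begin{Assumption}\label{ass}
There are $0\le\theta<1$ and $\kappa\ge1$ such that
$$
\E\big(u^2-\kappa^2\rho^2(u)\big)_+\le\theta\rho^2(u)\qquad\text{for every }u\in F-f^*.
$$
\end{Assumption}

The assumption concerns one level $\theta$ and one centre $f^*$. It holds in each of the following situations.
\begin{itemize}
\item Under \eqref{eq:UI}, it holds for every $\theta>0$ with $\kappa=\max\{\kappa(\theta),1\}$.
\item If $F-f^*$ satisfies \eqref{eq:SB} with $a\le1$, it holds with $\kappa=1$ and $\theta=1-a^2p$. Conversely, Assumption \ref{ass} implies \eqref{eq:SB} with $a^2=(1-\theta)/2$ and $p=(1-\theta)/(2\kappa^2)$, for all $u\in F-f^*$ with $\|u\|\ge r$.
\item If $F$ is uniformly bounded by $b\ge r$, it holds with $\theta=0$ and $\kappa=2b/r$.
\end{itemize}

The proof uses complexities that are somewhat smaller than those in \eqref{eq:benchmark}. Put
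$$
V=\Big\{\frac{u}{\rho(u)}:u\in F-f^*\Big\},\qquad
H=\Big\{\frac{\xi u}{\rho^2(u)}:u\in F-f^*\Big\},\qquad
\Lambda=\sup_{h\in H}\|h\|,
$$
and define
$$
A(\theta)=\max\Big\{1,\frac{2\theta}{1-\theta}\Big\}.
$$

\begin{framed}
\begin{Theorem}\label{thm:main}
Let $0\le\theta<\theta'<1$. There are constants $c_1\sim(\theta'-\theta)^{3/2}$ and $c_2\sim(\theta'-\theta)^{-5}$ with the following property. If $T$ satisfies Assumption \ref{ass} and
\begin{equation}\label{eq:N}
N\ge N_{\rm int}\Big(T,\sqrt\eps,\frac{c_1}{\kappa}\Big)+N_{\rm ext}(T,\sqrt\eps,c_1)+c_2\Big(\frac{L_T^2\sigma^2}{\eps}+\kappa^2\Big)\log\frac2\delta,
\end{equation}
then with probability at least $1-\delta$ the procedure of Section \ref{sec:procedure} returns $\hat f\in{\rm conv}(F)$ for which
\begin{equation}\label{eq:oracle}
R(\hat f)\le A(\theta')\,\big(R(f^*)+\eps\big).
\end{equation}
In particular, if $\theta<1/3$, the choice $\theta'=1/3$ gives $R(\hat f)\le R(f^*)+\eps$.

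Moreover, \eqref{eq:N} may be replaced by the weaker conditions
\begin{equation}\label{eq:weak}
\Rad(V)\le\frac{c_1}{\kappa},\qquad \Rad(H)\le c_1,\qquad N\ge c_2(\Lambda^2+\kappa^2)\log\frac2\delta .
\end{equation}
\end{Theorem}
\end{framed}

Under the hypothesis of Theorem \ref{thm:old}, take $\theta=1/4$ and $\theta'=1/3$. The terms that involve $\bar T_1$ are gone and $c_1,c_2$ are absolute constants, so the terms that involve the noise no longer depend on $\kappa$. The output is a finite convex combination rather than a midpoint. It still belongs to $F$ when $F$ is convex.

The next result shows that $A(\theta)$ is the right constant.

\begin{Theorem}\label{thm:lower}
Let $0<\theta<1$ and $M\ge2$, and let $F$ consist of the coordinate functionals on $\R^M$. For every $N$ and every procedure, possibly randomized, there is a distribution of $(X,Y)$ for which, with probability at least $1/(2M)$,
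$$
R(\hat f)\ge\frac{M}{M+2}\cdot\frac{2\theta}{1-\theta}\,R(f^*),
$$
and which has the following properties.
\begin{itemize}
\item Assumption \ref{ass} holds with the given $\theta$ and $\kappa=2$, for every $r$.
\item $1/2\le\sigma\le1$, $L_T\le2$, $N_{\rm int}(T,r,c)\le\lceil M/c^2\rceil$ and $N_{\rm ext}(T,r,c)\le\lceil4M/(cr)^2\rceil$.
\item Every $w\in{\rm span}(F)$ satisfies \eqref{eq:SB} with $a=\sqrt{1-\theta}/4$ and $p=3/32$.
\end{itemize}
For $M=2$ the same is true even if the procedure is given $\mu$.
\end{Theorem}

For these triplets the right-hand side of \eqref{eq:N} is bounded independently of $N$. Hence, if $\theta>1/3$, taking $M$ large and $\eps,\delta$ small shows that \eqref{eq:oracle} cannot hold with a constant below $A(\theta)$, whatever $c_1$ and $c_2$ are. A constant below $1$ is ruled out by independent additive noise. So $A(\theta)$ is the infimum of the attainable constants for every $\theta$. In particular, Theorem \ref{thm:old} is false under a small-ball condition alone, even one that holds on the span of $F$.

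The remaining difference between \eqref{eq:N} and \eqref{eq:benchmark} cannot be removed either.

\begin{Claim}\label{claim:L}
Let $X$ be a standard gaussian variable and let $F$ be the class of linear functions on $\R$. For no choice of $c_1,c_2$ is there a procedure with sample complexity \eqref{eq:benchmark} for all targets $Y$ and all $\eps,\delta$.
\end{Claim}

\begin{Remark}
Bounded problems, which are treated separately in \cite{Men17}, are a special case of Theorem \ref{thm:main}. If $F$ and $Y$ are bounded by $b\ge r$, take $\theta=0$ and $\kappa=2b/r$. Since $|\xi|\le2b$, the contraction principle shows that it suffices to have $\Rad(F_{f^*,r})\le cr^2/b$ and $N\ge C(b^2/\eps)\log(2/\delta)$.
\end{Remark}

\subsection{Example -- a class with complicated midpoints}\label{sec:midpoints}

Let $X$ be a standard gaussian vector in $\R\oplus\R^d$, let $e_0$ span the first summand and let $B_2^d$ be the unit ball of the second. Identifying vectors with linear functionals, set
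$$
F=\{0\}\cup\big(e_0+d^{-1/2}B_2^d\big),\qquad Y=\alpha\langle X,e_0\rangle+W,
$$
where $1/4<\alpha<1/2$ and $W$ is an independent standard gaussian variable. Then $f^*=0$. Let $\eps\le1/(4d)$.

The minimizer in $(F+F)/2$ is $e_0/2$, and that class contains a $d$-dimensional ball of radius $r$ around it. The corresponding multiplier average is $\gtrsim r\sqrt{d/N}$. The deterministic form of Theorem \ref{thm:old} therefore asks for $N\gtrsim d/\eps$. So does the gaussian estimate of \cite{Men26}, which is computed on $F-F$.

On the other hand, every nonzero $u\in F$ has $\|u\|\ge1$. By the Cauchy--Schwarz inequality, $\Rad(F_{f^*,r})$ and $\Rad(\xi\cdot F_{f^*,r})$ are at most $3r/\sqrt N$, and \eqref{eq:N} asks only for $N\gtrsim\eps^{-1}\log(2/\delta)$. In the same way, $\Rad(V),\Rad(H)\le3/\sqrt N$ and $\Lambda\le3$. By \eqref{eq:weak}, a sample of size $C\log(2/\delta)$ is enough for all $d$, $\alpha$ and $\eps$. For bounded finite dictionaries, estimates that do not depend on $\eps$ were obtained in \cite{HRW}.

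\subsection{Example -- heavy-tailed dictionaries}

For finite classes the Rademacher averages can be dispensed with.

\begin{Corollary}\label{cor:finite}
Let $|F|=M$, let Assumption \ref{ass} hold and let $\theta<\theta'<1$. If
\begin{equation}\label{eq:finite}
N\ge\frac{C}{(\theta'-\theta)^5}\Big(\frac{L_T^2\sigma^2}{\eps}+\kappa^2\Big)\log\frac{2M}{\delta},
\end{equation}
then the procedure, run with confidence parameter $\delta/M^2$, satisfies \eqref{eq:oracle} with probability at least $1-\delta$.
\end{Corollary}

The logarithmic dependence on $M$ is derived in \cite{Men17} for subgaussian dictionaries. In Appendix \ref{sec:known} we show that if the $L_2$ distances in the dictionary are known, the optimal constant becomes $\max\{1,\theta/(1-\theta)\}$. That knowledge moves the threshold from $1/3$ to exactly $1/2$.

\section{The procedure}\label{sec:procedure}

For $z\in\R^N$ let $z_{(1)}\le\dots\le z_{(N)}$ be its ordered coordinates, and define the trimmed sums
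$$
\T_k(z)=\frac1N\sum_{i=k+1}^{N-k}z_{(i)},\qquad
\Q_j(z)=\frac1N\min_{|J|\le j}\sum_{i\notin J}z_i^2 .
$$
We apply them to a function by evaluating it on the sample. Let $\ell_f(x,y)=(f(x)-y)^2$. For a finitely supported probability measure $\pi$ on $F$, we write $\E_\pi$ for the expectation over independent $f,f'$ with law $\pi$, and set
$$
f_\pi=\E_\pi f,\qquad \Var(\pi)=\tfrac12\E_\pi\|f-f'\|^2,\qquad \hVar(\pi)=\tfrac12\E_\pi\Q_{2m}(f-f').
$$
The integers $k$ and $m$ are
\begin{equation}\label{eq:tuning}
k=\Big\lceil\frac{C_1t}{\eta^2}\Big\rceil,\qquad m=\Big\lfloor\frac{\eta N}{6\kappa^2}\Big\rfloor,
\end{equation}
where $\eta=(\theta'-\theta)/3$, $t=\log(10/\delta)$ and $C_1$ is a large absolute constant. The condition on $N$ will ensure that
\begin{equation}\label{eq:km}
m\ge2k+1\qquad\text{and}\qquad 3m<N .
\end{equation}

\begin{framed}
\begin{Definition}\label{def:balanced}
A finitely supported probability measure $\pi$ on $F$ is \emph{$\zeta$-balanced} if
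\begin{equation}\label{eq:balanced}
\E_\pi\Big[\T_k(\ell_f-\ell_g)+\tfrac12\Q_{3m}(f-g)\Big]\le\hVar(\pi)+\zeta\qquad\text{for every }g\in F.
\end{equation}
The procedure fixes $0<\zeta\le\eps/2$, selects any $\zeta$-balanced $\pi$, and returns $\hat f=f_\pi$.
\end{Definition}
\end{framed}

One may view $\T_k(\ell_f-\ell_g)$ as the margin by which $g$ beats $f$ in a match. A single function need not hold its own against every opponent, but a suitable mixture always does (Lemma \ref{lem:exist}). The analysis uses \eqref{eq:balanced} only for $g=f^*$, which is why no other centre appears in the sample complexity. For that $g$, the left-hand side counts the visible part of $\|f-f^*\|^2$ with weight $3/2$, whereas the excess risk counts all of it with weight $1$. The threshold comes from the inequality $\frac32(1-\theta)>1$.

\begin{Remark}
Without trimming and with $\zeta=0$, \eqref{eq:balanced} is the first order optimality condition of $Q$-aggregation \cite{DRZ,LR,Bel}. Trimming destroys the functional that $Q$-aggregation minimizes, but the condition can still be solved as an equilibrium problem. Mixed solutions of tournaments are known in social choice as maximal lotteries \cite{Fish}, and a minimax argument gives the optimal approximation factor in density estimation \cite{BKM}. Trimmed means of loss differences were used for regression by Oliveira and Resende \cite{OR}.
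\end{Remark}

\begin{Remark}
The procedure uses neither $\sigma$ nor $L_T$. The accuracy enters only through the tolerance $\zeta$, which may be arbitrarily small. We make no claim about computational efficiency.
\end{Remark}

\section{Proof of Theorem \ref{thm:main}}

We first show that balanced measures exist for every sample. We then give four conditions on the sample under which every balanced measure satisfies \eqref{eq:oracle}, and finally verify that they hold with high probability. In Sections \ref{sec:det} and \ref{sec:risk}, $k$ and $m$ are any positive integers that satisfy \eqref{eq:km}.

\subsection{Deterministic preliminaries}\label{sec:det}

Operations on vectors are coordinatewise. The functional $\T_k$ is odd, monotone, positively homogeneous and $1$-Lipschitz for the norm $\|\cdot\|_\infty$, and $\Q_j$ is nonincreasing in $j$.

\begin{Lemma}\label{lem:trim}
(a) For $x,z\in\R^N$, $\T_k(x^2+z)\ge\Q_{2k}(x)+\T_k(z)$.

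(b) If $x,x'$ are independent random vectors with the same finitely supported law, then $\frac12\E\Q_{2m}(x-x')\le\E\Q_m(x)$.
\end{Lemma}

\begin{proof}
The function $s\mapsto\T_k(z+sx^2)$ is continuous and piecewise linear. On each piece, its slope is $1/N$ times a sum of $N-2k$ distinct coordinates of $x^2$, and so is at least $\Q_{2k}(x)$. Integrating over $[0,1]$ gives (a).

Let $\tilde x$ be obtained from $x$ by replacing its $m$ coordinates of largest modulus by $0$. Then $x-x'$ and $\tilde x-\tilde x'$ agree outside $2m$ coordinates. Hence $\frac N2\E\Q_{2m}(x-x')\le\frac12\E|\tilde x-\tilde x'|^2\le\E|\tilde x|^2=N\E\Q_m(x)$, where $|\cdot|$ is the Euclidean norm.
\end{proof}

We use Nash's theorem on symmetric games \cite{Nash}: for every real function $K$ on the square of a nonempty finite set $Z_0$, there is a probability measure $\pi$ on $Z_0$ with
\begin{equation}\label{eq:Nash}
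K(\pi,y)\le K(\pi,\pi)\qquad\text{for every }y\in Z_0,
\end{equation}
where $K$ is extended bilinearly. This settles the next lemma for finite classes. The rest of its proof serves to avoid any compactness assumption.

\begin{Lemma}\label{lem:exist}
For every class $F$, every sample and every $\zeta>0$, there is a $\zeta$-balanced measure.
\end{Lemma}

\begin{proof}
Condition \eqref{eq:balanced} depends only on the residual vectors, so we work with the set $Z=\{(f(X_i)-Y_i)_{i\le N}:f\in F\}$. Put
$$
K_j(x,y)=\T_k(x^2-y^2)+\tfrac12\Q_j(x-y).
$$
Since $\T_k$ is odd, $K_{2m}(\pi,\pi)=\hVar(\pi)$. We need $\pi$ with $K_{3m}(\pi,y)\le\hVar(\pi)+\zeta$ for all $y\in Z$.

Fix $z\in Z$ and $s>0$, and let $B=\sqrt{10}\,N\|z\|_\infty$. Call a coordinate large if its modulus exceeds $B$, and let $Z'$ consist of the vectors in $Z$ with at most $2k$ large coordinates. Split $Z'$ into finitely many cells, so that vectors in one cell have the same set of large coordinates and differ by at most $s$ in each other coordinate. By Dickson's lemma, every subset of $\{0,1,2,\dots\}^N$ has finitely many minimal elements. Apply it in each cell to the vectors $\lfloor y^2/s\rfloor$. This gives a finite set $Z_0\subset Z'$, to which we add $z$, such that each $y\in Z'$ shares its cell with some $y'\in Z_0$ satisfying $(y')^2\le y^2+s$. Let $\pi$ satisfy \eqref{eq:Nash} on $Z_0$ for $K=K_{2m}$.

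If $y\in Z'$ and $x\in Z_0$, then, because $2k\le m$,
$$
\T_k(x^2-y^2)\le\T_k(x^2-(y')^2)+s,\qquad \Q_{3m}^{1/2}(x-y)\le\Q_{2m}^{1/2}(x-y')+s,
$$
and $\Q_{2m}^{1/2}(x-y')\le2B$. Thus $K_{3m}(\pi,y)\le K_{2m}(\pi,y')+s+2Bs+s^2/2\le\hVar(\pi)+\zeta$, provided that $s$ was chosen small enough in terms of $B$ and $\zeta$.

To treat the other vectors we bound $\E_\pi\T_k(x^2)$. By \eqref{eq:Nash} and Lemma \ref{lem:trim}(b),
$$
\E_\pi\T_k(x^2)-\|z\|_\infty^2\le K_{2m}(\pi,z)\le\hVar(\pi)\le\E_\pi\Q_m(x).
$$
If $a_1\ge\dots\ge a_N$ are the coordinates of $x^2$, then, as $m\ge2k+1$,
$$
N\big(\T_k(x^2)-\Q_m(x)\big)=\sum_{i=k+1}^ma_i-\sum_{i>N-k}a_i\ge a_{k+1}\ge\T_k(x^2).
$$
Therefore $\E_\pi\T_k(x^2)\le N\|z\|_\infty^2$. Next, by monotonicity and two applications of Lemma \ref{lem:trim}(a),
$$
K_{3m}(x,y)\le\T_k\big(x^2-y^2+\tfrac12(x-y)^2\big)\le\T_k\big(\tfrac52x^2-\tfrac14y^2\big)\le\tfrac52\T_k(x^2)-\tfrac14\Q_{2k}(y).
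$$
If $y\notin Z'$ then $\Q_{2k}(y)\ge B^2/N=10N\|z\|_\infty^2$, and so $K_{3m}(\pi,y)\le0\le\hVar(\pi)$.
\end{proof}

\subsection{From balance to risk}\label{sec:risk}

Consider the following conditions on the sample, for $u,v\in F-f^*$.

\begin{framed}
\begin{description}
\item[(1)] $\Q_{3m}(u)\ge\|u\|^2-(\theta+\eta)\rho^2(u)$.
\item[(2)] $\Q_{2m}(u-v)\le\|u-v\|^2+\eta\big(\rho^2(u)+\rho^2(v)\big)$.
\item[(3)] $\T_k(\xi u)\ge\E\xi u-\eta\rho^2(u)$.
\item[(4)] $\T_k(\xi^2)\le(1+\eta)\sigma^2$.
\end{description}
\end{framed}

Condition (2) is the only one about pairs. It is an upper bound, and its error is measured by distances to $f^*$. For that reason it will require neither integrability of $F-F$ nor a bound on the local complexity of $F-F$.

\begin{Theorem}\label{thm:det}
Let $\theta'=\theta+3\eta<1$ and suppose that (1)--(4) hold for all $u,v\in F-f^*$. Then every $\zeta$-balanced $\pi$ satisfies
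$$
R(f_\pi)\le A(\theta')D,\qquad\text{where }D=\sigma^2+r^2/2+\zeta .
$$
\end{Theorem}

\begin{proof}
Write $u=f-f^*$ and $S=\E_\pi\rho^2(u)$, so that $\E_\pi\|u\|^2\ge S-r^2$. Since $\ell_f-\ell_{f^*}=u^2+2\xi u$,
\begin{equation}\label{eq:identity}
R(f_\pi)=\E_\pi R(f)-\Var(\pi)=\sigma^2+\E_\pi\big[\|u\|^2+2\E\xi u\big]-\Var(\pi).
\end{equation}
By Lemma \ref{lem:trim}(a), $\T_k(\ell_f-\ell_{f^*})\ge\Q_{3m}(u)+2\T_k(\xi u)$. Use \eqref{eq:balanced} for $g=f^*$, with (1) and (3) on its left-hand side and (2) on its right-hand side. This gives
$$
\E_\pi\big[\tfrac32\|u\|^2+2\E\xi u\big]-\big(\tfrac32(\theta+\eta)+2\eta\big)S\le\Var(\pi)+\eta S+\zeta .
$$
Substituting in \eqref{eq:identity},
\begin{equation}\label{eq:first}
R(f_\pi)\le\sigma^2-\tfrac12\E_\pi\|u\|^2+\tfrac32\theta'S+\zeta\le D+\frac{3\theta'-1}{2}\,S .
\end{equation}
This proves the theorem when $\theta'\le1/3$.

When $\theta'>1/3$ we need an upper bound on $S$, and we decompose the same loss difference in another way. By Lemma \ref{lem:trim}(a), $\T_k((f-Y)^2-\xi^2)\ge\Q_m(f-Y)-\T_k(\xi^2)$. By Lemma \ref{lem:trim}(b), $\hVar(\pi)\le\E_\pi\Q_m(f-Y)$. Together with (4), this shows that for every finitely supported $\pi$, balanced or not,
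\begin{equation}\label{eq:second}
\hVar(\pi)-\E_\pi\T_k(\ell_f-\ell_{f^*})\le(1+\eta)\sigma^2 .
\end{equation}
Hence \eqref{eq:balanced} implies that $\frac12\E_\pi\Q_{3m}(u)\le(1+\eta)\sigma^2+\zeta$, and by (1),
$$
(1-\theta-\eta)S\le2(1+\eta)\sigma^2+2\zeta+r^2\le2(1+\eta)D.
$$
Since $(1+\eta)(1-\theta')\le1-\theta-\eta$, we have $S\le2D/(1-\theta')$. Now \eqref{eq:first} yields
$$
R(f_\pi)\le D\Big(1+\frac{3\theta'-1}{1-\theta'}\Big)=\frac{2\theta'}{1-\theta'}\,D. \qedhere
$$
\end{proof}

\subsection{The random components}

Each trimmed sum is compared with the empirical mean of a truncated function. This is a known method; see \cite{LM21,OR} for trimmed means and \cite{MenExt} for quadratic processes.

Talagrand's inequality \cite{Tal,BLM} states that if the functions in a class $G$ are bounded by $b$, then with probability at least $1-2e^{-t}$,
$$
\sup_{g\in G}|P_Ng-\E g|\lesssim\Delta(G)+\frac{bt}{N},\qquad\text{where }\Delta(G)=\Rad(G)+\sqrt{\frac tN}\,\sup_{g\in G}\|g\| .
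$$
If $\phi$ is $\lambda$-Lipschitz and $\phi(0)=0$, the contraction inequality \cite[Theorem 4.12]{LT} gives $\Delta(\phi\circ G)\le2\lambda\Delta(G)$. So there is an absolute constant $C_0$ such that, for any class $G$ and any such $\phi$ with $|\phi|\le b$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:Tal}
\sup_{g\in G}|P_N\phi(g)-\E\phi(g)|\le C_0\Big(\lambda\Delta(G)+\frac{bt}{N}\Big).
\end{equation}

For $U\subset F-f^*$, let $V_U$ and $H_U$ be the parts of $V$ and $H$ that correspond to $u\in U$.

\begin{Theorem}\label{thm:random}
There are absolute constants $c_0$ and $C_1$ with the following property. Let Assumption \ref{ass} hold, let $t\ge1$ and $0<\eta\le1/3$, define $k,m$ by \eqref{eq:tuning}, and set $\gamma=c_0\eta^{3/2}$. If
\begin{equation}\label{eq:gamma}
\kappa\Rad(V_U)\le\gamma,\qquad\Rad(H_U)\le\gamma,\qquad(\kappa^2+\Lambda^2)\frac kN\le\gamma^2,
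\end{equation}
then \eqref{eq:km} holds, and with probability at least $1-10e^{-t}$, (1)--(4) hold for all $u,v\in U$.
\end{Theorem}

\begin{proof}
All the numerical inequalities below hold once $c_0$ is small enough and $C_1$ is large enough in terms of $C_0$. By \eqref{eq:gamma}, $\eta N/(6\kappa^2)\ge\eta k/(6\gamma^2)\ge4k$. This gives \eqref{eq:km} and $2m\ge\eta N/(6\kappa^2)$. Since $t\le k$, we also have $\Delta(V_U)\le2\gamma/\kappa$ and $\Delta(H_U)\le2\gamma$. We apply \eqref{eq:Tal} five times.

\medskip\noindent\emph{Condition (1).}
Take $G=V_U$ and $\phi(x)=\min\{x^2,\kappa^2\}$, for which $\lambda=2\kappa$. The error in \eqref{eq:Tal} is at most $C_0(4\gamma+\gamma^2)\le\eta/2$. For $w=u/\rho(u)$, Assumption \ref{ass} says that $\E\phi(w)\ge\|w\|^2-\theta$. Therefore
$$
\Q_{3m}(w)\ge P_N\phi(w)-\frac{3m\kappa^2}{N}\ge\|w\|^2-\theta-\eta,
$$
and (1) follows on multiplying by $\rho^2(u)$.

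\medskip\noindent\emph{Condition (2).}
Take $G=\{\alpha w-\alpha'w':w,w'\in V_U,\ \alpha,\alpha'\in[0,1]\}$. Then $\Delta(G)\le4\gamma/\kappa$ and $\|g\|\le2$ on $G$. Let $\tau^2=30\kappa^2/\eta$ and $\phi(x)=\min\{x^2,\tau^2\}$. The error in \eqref{eq:Tal} is at most $C_0(8\gamma\sqrt{30/\eta}+30\gamma^2/\eta)\le\eta$. Thus $P_N\phi(g)\le\|g\|^2+\eta\le5$, and $|g|$ exceeds $\tau$ on at most $5N/\tau^2\le2m$ sample points. Discarding those points,
$$
\Q_{2m}(g)\le P_N\phi(g)\le\|g\|^2+\eta .
$$
Apply this to $g=(u-v)/\max\{\rho(u),\rho(v)\}$, which belongs to $G$.

\medskip\noindent\emph{Condition (3).}
Let $\beta=\eta N/(4k)$, so that $\Lambda^2/\beta\le4\gamma^2/\eta$. First take $G=H_U$ and the $(2/\beta)$-Lipschitz function $\min\{x^2/\beta^2,1\}$. For every $h\in H_U$, the number of sample points at which $|h|>\beta$ is at most
$$
\frac{N\Lambda^2}{\beta^2}+C_0\Big(\frac{4\gamma N}{\beta}+t\Big)\le\Big(\frac{16\gamma^2}{\eta^2}+\frac{16C_0\gamma}{\eta}\Big)k+C_0t\le k .
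$$
Let $\phi(x)=\max\{-\beta,\min\{x,\beta\}\}$. The order statistics that appear in $\T_k(h)$ lie in $[-\beta,\beta]$, so
$$
\T_k(h)=\T_k(\phi(h))\ge P_N\phi(h)-\frac{2k\beta}{N}=P_N\phi(h)-\frac\eta2 .
$$
Also $|\E\phi(h)-\E h|\le\Lambda^2/\beta$. Applying \eqref{eq:Tal} to $\phi$,
$$
P_N\phi(h)\ge\E h-\frac{4\gamma^2}{\eta}-C_0\Big(2\gamma+\frac{\eta t}{4k}\Big)\ge\E h-\frac\eta2 .
$$
Hence $\T_k(h)\ge\E h-\eta$, which is (3) for $h=\xi u/\rho^2(u)$.

\medskip\noindent\emph{Condition (4).}
We may assume that $\sigma>0$. Take $G=\{\xi/\sigma\}$, for which $\Delta(G)\le2\sqrt{t/N}$, and $\phi(x)=\min\{x^2,2N/k\}$. The error in \eqref{eq:Tal} is at most $C_0(4\sqrt{2t/k}+2t/k)\le\eta$. Thus $P_N\phi(\xi/\sigma)\le1+\eta\le2$, and at most $k$ sample points are affected by the truncation. Therefore $\T_k(\xi^2)\le\Q_k(\xi)\le(1+\eta)\sigma^2$.
\end{proof}

\subsubsection*{Completing the proofs}

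\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c_1=\gamma$ and $c_2=C\eta^{-5}$ for a large absolute constant $C$. For $t=\log(10/\delta)$, \eqref{eq:weak} implies \eqref{eq:gamma} with $U=F-f^*$. The procedure is well defined by Lemma \ref{lem:exist}. Since $r^2/2+\zeta\le\eps$, \eqref{eq:oracle} follows from Theorems \ref{thm:det} and \ref{thm:random}.

It remains to show that \eqref{eq:N} implies \eqref{eq:weak}. An average of $N+1$ terms is the mean of its leave-one-out averages, so $\Rad(G)$ is nonincreasing in $N$. Thus \eqref{eq:N} gives $\Rad(F_{f^*,r})\le c_1r/\kappa$ and $\Rad(\xi\cdot F_{f^*,r})\le c_1r^2$. Finally, $rV\subset F_{f^*,r}$, $r^2H\subset\xi\cdot F_{f^*,r}$ and $\Lambda\le L_T\sigma/r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Now $t=\log(10M^2/\delta)$, and \eqref{eq:finite} implies the last condition in \eqref{eq:gamma}. If $|U|\le2$ then $\Rad(V_U)\le2/\sqrt N$ and $\Rad(H_U)\le2\Lambda/\sqrt N$. As $k\ge4$, the other two conditions follow from the last. Apply Theorem \ref{thm:random} to each of the at most $M^2$ sets $U=\{u,v\}$, take the union bound, and use Theorem \ref{thm:det}.
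\end{proof}

\begin{Remark}
The minimality of $f^*$ was never used. Theorem \ref{thm:main} therefore holds with any fixed member of $F$ in the role of $f^*$, the assumption and the complexities being centred at that function.
\end{Remark}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $f_i(x)=x_i$ and $q=1/(2N)$, and let $b>0$ be specified below. For $j\le M$ define a distribution $P_j$ as a mixture of two parts.
\begin{itemize}
\item The common part has probability $1-q$. Here $X$ is uniform on $\{-1,1\}^M$ and $Y$ is the average of its coordinates.
\item The rare part has probability $q$. Here $X=\pm b(e_j-e_l)$, with a uniform sign and a uniform index $l\ne j$, and $Y=f_j(X)$.
\end{itemize}
All the $f_i$ have the same risk on the common part, and only $f_j$ makes no error on the rare part. So under $P_j$,
$$
f^*=f_j,\qquad\sigma^2=(1-q)\frac{M-1}{M}\in[1/4,1].
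$$
Let $u=f_i-f_j$ with $i\ne j$. The common part contributes $2(1-q)$ to $\|u\|^2$. On the rare part, $|u|=2b$ if $l=i$ and $|u|=b$ otherwise, so its contribution is $qb^2(M+2)/(M-1)$. Choose $b$ so that this is a fraction $\theta$ of $\|u\|^2$, that is,
\begin{equation}\label{eq:b}
qb^2=\frac{2\theta}{1-\theta}(1-q)\frac{M-1}{M+2}=\frac{M}{M+2}\cdot\frac{2\theta}{1-\theta}\,\sigma^2 .
\end{equation}

We check the three properties. Since $\|u\|\ge1$, we have $|u|\le2\|u\|$ on the common part, which gives Assumption \ref{ass} with $\kappa=2$. As $\xi$ vanishes on the rare part, it also gives $L_T\le2$. The set $F_{f^*,r}$ is a union of at most $M$ segments that start at $0$. Bounding a maximum by a Euclidean norm, $\mathcal R_n(F_{f^*,r})\le r\sqrt{M/n}$ and $\mathcal R_n(\xi\cdot F_{f^*,r})\le2r\sqrt{M/n}$ for every $n$, and the bounds on $N_{\rm int}$ and $N_{\rm ext}$ follow. For $w=\langle v,\cdot\rangle$ we have $\|w\|^2\le(1+2qb^2)|v|^2\le4|v|^2/(1-\theta)$. By the Paley--Zygmund inequality, $|w|\ge|v|/2$ with probability at least $3/16$ on the cube, which proves the small-ball property.

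Now let $h:\R^M\to\R$ be any function and let $R_j(h)$ be its risk under $P_j$. For $j\ne l$, the point $b(e_j-e_l)$ has mass $q/(2(M-1))$ in the rare part of $P_j$, where its label is $b$. It has the same mass in the rare part of $P_l$, where its label is $-b$. Since $(s-b)^2+(s+b)^2\ge2b^2$ for every $s$, summing over ordered pairs gives
$$
\sum_{j=1}^MR_j(h)\ge M(M-1)\cdot\frac{q}{2(M-1)}\cdot2b^2=Mqb^2 .
$$
Thus every $h$ has $R_j(h)\ge qb^2$ for some $j$.

With probability $(1-q)^N\ge1/2$ the whole sample comes from the common part. Conditionally on that event, the law of $\hat f$ does not depend on $j$. Hence there is $j$ for which, under $P_j$, $R_j(\hat f)\ge qb^2$ with probability at least $1/(2M)$. By \eqref{eq:b}, this is the asserted inequality. If $M=2$, the law of $X$ is the same under $P_1$ and $P_2$, so revealing it changes nothing.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:L}]
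For $a\ge1$ let $q=\Pr(|X|>a)\le1/2$ and $s^2=\E X^2\IND_{\{|X|>a\}}\ge a^2q$. Consider the targets $Y=\pm s^{-1}X\IND_{\{|X|>a\}}$. Both have $\E Y^2=1$ and $\sigma^2=1-s^2$, and every function has risk at least $1$ for one of them. With probability $(1-q)^N\ge e^{-2qN}$ they produce the same sample. Therefore, attaining accuracy $\eps=a^2q/2$ with confidence $1-\delta$ for both requires
$$
N\ge\frac1{2q}\log\frac1{2\delta}.
$$
The first two terms of \eqref{eq:benchmark} are finite and do not depend on $\delta$. The third is at most $c_2(2a^{-2}+q)\,q^{-1}\log(2/\delta)$. Choose $a$ so that $c_2(2a^{-2}+q)\le1/4$, and let $\delta\to0$.
\end{proof}

\appendix
\section{Dictionaries with known distances}\label{sec:known}

By the case $M=2$ of Theorem \ref{thm:lower}, a learner who knows $\mu$ cannot guarantee a constant below $\theta/(1-\theta)$. For finite dictionaries that bound is sharp.

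\begin{Theorem}
In the setting of Corollary \ref{cor:finite}, suppose that the distances $\|f-g\|$, $f,g\in F$, are known. There is a procedure for which, with probability at least $1-\delta$,
$$
R(\hat f)\le\max\Big\{1,\frac{\theta'}{1-\theta'}\Big\}\big(R(f^*)+\eps\big).
$$
\end{Theorem}

\begin{proof}
Use \eqref{eq:tuning} with $\eta=(\theta'-\theta)/6$ and $t=\log(10M^2/\delta)$. As in the proof of Corollary \ref{cor:finite}, conditions (1)--(4) hold with probability at least $1-\delta$, and we work on that event. Put
$$
q=1-\theta-\eta,\qquad b=1-\frac{2\eta}{q},\qquad a=\max\Big\{1,\,1+\frac1q-2b\Big\}=\max\Big\{1,\frac{\theta+5\eta}{q}\Big\}.
$$
By (1), $q\rho^2(u)\le\Q_{2m}(u)+r^2$ on $F-f^*$. So $f^*$ belongs to the set
$$
F_0=\big\{g\in F:\ q\|f-g\|^2\le\Q_{2m}(f-g)+r^2\ \text{ for all }f\in F\big\},
$$
which the learner can compute. Return $f_\pi$, where $\pi$ satisfies \eqref{eq:Nash} on $F_0$ for
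$$
K(f,g)=a\T_k(\ell_f-\ell_g)+\|f-g\|^2-b\,\Q_{2m}(f-g).
$$
Then $K(\pi,f^*)\le K(\pi,\pi)=2\Var(\pi)-2b\hVar(\pi)$. By the definition of $F_0$, $q\Var(\pi)\le\hVar(\pi)+r^2/2$.

For $u=f-f^*$, Lemma \ref{lem:trim}(a) and (3) give
$$
\T_k(\ell_f-\ell_{f^*})\ge\Q_{2m}(u)+2\E\xi u-2\eta\rho^2(u)\ge b\,\Q_{2m}(u)+2\E\xi u-\frac{2\eta r^2}{q}.
$$
Write $\bar\T=\E_\pi\T_k(\ell_f-\ell_{f^*})$. Using \eqref{eq:identity}, then the bounds on $K(\pi,f^*)$ and $\Var(\pi)$, and finally \eqref{eq:second},
\begin{align*}
R(f_\pi)-\sigma^2&\le K(\pi,f^*)-(a-1)\bar\T-\Var(\pi)+\frac{2\eta r^2}{q}\\
&\le\Big(\frac1q-2b\Big)\hVar(\pi)-(a-1)\bar\T+\frac{1+4\eta}{2q}\,r^2\\
&\le(a-1)(1+\eta)\sigma^2+ar^2 .
\end{align*}
In the last step we also used $1/q-2b\le a-1$ and $(1+4\eta)/q\le a+1\le2a$. If $a=1$, then $R(f_\pi)\le\sigma^2+\eps$. Otherwise $R(f_\pi)\le(1+\eta)a(\sigma^2+\eps)$, and $(1+\eta)a\le(\theta+6\eta)/q\le\theta'/(1-\theta')$.
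\end{proof}

\end{document}
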